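# Necessary and Sufficient Conditions on a Signed Radial Kernel for Consistency of the Recursive Regression Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which kernels $K$ some deterministic sequence $\{h_n\}$ makes the regression estimate $\sum_{i\le n}Y_iK((x-X_i)/h_i)/\sum_{i\le n}K((x-X_i)/h_i)$ consistent at almost every point, whatever the distribution of $X\in R^d$. The kernel is continuous and radial and may change sign; the variation of its profile has a finite moment of order greater than $d$. Weak consistency for all integrable $Y$ can be achieved if and only if $K(0)\ne0$ and $\int K(x)\|x\|^{s-d}dx\neq0$ for every $0<s\le d$. Strong consistency for all $Y$ with a moment of order greater than one can be achieved if and only if $K(0)\ne0$, but unbounded bandwidths may be needed. Monotone bandwidths admit strictly fewer kernels. For a compactly supported kernel of even order $p\ge4$, with $K(0)>0$ and the least number of sign changes, distribution-free consistency is compatible with the rate $n^{-p/(2p+d)}(\log n)^\alpha$ in smooth models if $\alpha>d(p-2)/(4p+2d)$, and is not if $\alpha<d(p-2)/(4p+2d)$.

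*Key words and phrases:* recursive estimate, distribution-free consistency, higher-order kernel, Mellin transform, non-monotone bandwidth.

## 1. Introduction

A random pair $(X,Y)$ in $R^d\times R$ is observed through independent copies $(X_1,Y_1),(X_2,Y_2),\dots$. Write $\mu$ for the law of $X$, and $m(x)=E\{Y|X=x\}$. Our subject is the recursive estimate

$$\hat m_n(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h_i)}{\sum_{i=1}^nK((x-X_i)/h_i)},$$

taken to be zero when the denominator vanishes. The bandwidths $h_i$ are positive and deterministic. We consider three properties, each required for every distribution of $(X,Y)$ that meets the stated restriction:

$$\hat m_n(x)\to m(x)\ \text{ in probability a.e. }(\mu),\quad\text{if }E|Y|<\infty;\tag1$$

$$\hat m_n(x)\to m(x)\ \text{ almost surely a.e. }(\mu),\quad\text{if }E|Y|^{1+\delta}<\infty\text{ for some }\delta>0;\tag2$$

$$\hat m_n(x)\to m(x)\ \text{ completely a.e. }(\mu),\quad\text{if }Y\text{ is bounded}.\tag3$$

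A sequence $\{h_n\}$ having all three will be called *universal* for $K$.

Distribution-free pointwise consistency of the non-recursive estimate is due to Devroye [1] and Greblicki *et al.* [5]. The recursive estimate was treated by Devroye and Wagner [2] when $\mu$ has a density, and by Krzyżak and Pawlak [8] for general $\mu$. Greblicki and Pawlak [6] fixed the kernel and asked which sequences, monotone or not, give (1)–(3). Walk [13] later obtained strong consistency for merely integrable $Y$ and suitable bandwidths. All these distribution-free results concern non-negative kernels. Kernels that reduce bias [4] take negative values, and their usual theory assumes a density.

Here we reverse the question of [6] and ask which kernels admit a good sequence. For the non-recursive estimate, one negative value of a compactly supported kernel can destroy consistency (see the Remark in the Appendix). The recursive estimate behaves differently, because it adds up many dilates of $K$, in proportions that a non-monotone sequence can control.

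We take $K(x)=L(\|x\|)$, with the $l_2$ or $l_\infty$ norm. Throughout, $L$ is continuous and $L(t)=\lambda((t,\infty))$ for a signed measure $\lambda$ on $(0,\infty)$ satisfying

$$\int(1+a^b)\,|\lambda|(da)<\infty\qquad\text{for some }b>d.$$

We prove that (1) can be achieved if and only if

$$K(0)\ne0\qquad\text{and}\qquad\int K(x)\|x\|^{s-d}\,dx\ne0\quad\text{for all }0<s\le d,\tag4$$

and that a universal sequence tending to zero then exists. The exponent $s$ may be thought of as a possible dimension of $\mu$. Property (2) can be achieved for every kernel with $K(0)\ne0$, even if $\int K=0$. For $K(0)>0$, a universal non-increasing sequence with $\sum h_n^s=\infty$ for some $s>d$ exists if and only if

$$\int_{\|x\|<t}K(x)\,dx>0\qquad\text{for all }0<t\le\infty.\tag5$$

Finally, for the usual compactly supported higher-order kernels, we find the exact power of $\log n$ that universality costs this estimate in its rate of convergence.

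Making a function positive by convolution, when its transform has no real zeros, is an old idea. It goes back to Poincaré [11] for polynomials, and continuous versions are given by Diamond and Essén [3] and by Katkova and Vishnyakova [7]. Lemma 2 is a two-sided version adapted to our problem. To our knowledge the theorems below are new.

## 2. Lemmas

The letters $c,C$ denote positive constants, and $B(x,r)$ is an open ball. Put

$$\Phi(s)=\int a^s\lambda(da),\qquad 0\le s\le b.$$

Then $\Phi(0)=K(0)$, and $\Phi(s)=s\int_0^\infty L(t)t^{s-1}dt$ for $s>0$. Thus (4) says that $\Phi$ has no zero in $[0,d]$. Replacing $K$ by $-K$ does not change the estimate.

Let $K^*(y)=|\lambda|((\|y\|,\infty))$, so that $|K(y)|\le K^*(y)\le C\min(1,\|y\|^{-b})$. Define

$$K_n(y)=\sum_{i\le n}K(y/h_i),\qquad K_n^*(y)=\sum_{i\le n}K^*(y/h_i),\qquad S_n=\sum_{i\le n}\min(h_i,1)^d.$$

The expected denominator of the estimate is $K_n*\mu(x)$. We have

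$$K_n(y)=\int\#\{i\le n:h_i>\|y\|/a\}\,\lambda(da),\tag6$$

and the same holds for $K_n^*$ with $|\lambda|$.

We shall compare $K_n$ with

$$H_n(y)=\sum_{i\le n}H(\|y\|/\eta_i).$$

Here $H$ is either the indicator of $[0,1)$ or $\min(1,t^{-\beta})$ with $\beta>d$, while $\eta_n\to0$ and $\eta_n\ge cn^{-\gamma}$ for some $0<\gamma<1/d$. As $r\to0$, the ratio $r^d/\mu(B(x,r))$ has a finite limit a.e. $(\mu)$ [14, Corollary 10.50]. Hence

$$U_n(x):=H_n*\mu(x)\ge c(x)\sum_{i\le n}\eta_i^d\ge c'(x)\,n^{1-\gamma d}\qquad\text{a.e. }(\mu).\tag7$$

**Lemma 1.** *Suppose that, for every $\mu$,*

$$\liminf_n K_n*\mu(x)/U_n(x)>0\qquad a.e.\ (\mu).\tag8$$

(a) *If $K_n^*\le CH_n+C\log^2(n+1)$, then $\{h_n\}$ is universal.*

(b) *If $|K_n|\le CH_n+C\log^2(n+1)$ and $\eta_n\ge c/\log(n+1)$, then (2) holds.*

The proofs of Lemmas 1, 4, 5 and 6 are in the Appendix.

**Lemma 2.** *Let $\Phi>0$ on $[0,\beta]$, where $d<\beta\le b$, and let $H(t)=\min(1,t^{-\beta})$. There is a random variable $Z\ge1$ such that, for all $t\ge0$,*

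$$P(Z>t)\le CH(t),\qquad cH(t)\le EL(t/Z)\le CH(t).$$

*Proof.* Let $\psi(u)=0$ for $u\le0$ and $\psi'(u)=\min(\varepsilon u,\beta)$ for $u\ge0$. Define $Z$ by $P(Z>t)=w(t)=\exp(-\psi(\log t))$. For each $\varepsilon>0$, the ratio $w/H$ is bounded away from zero and infinity. Also,

$$EL(t/Z)=\int w(t/a)\,\lambda(da).$$

Fix $t>0$ and put $s=\psi'(\log t)\in[0,\beta]$. Since $0\le\psi''\le\varepsilon$, we have $w(t/a)/w(t)=a^se^{-\theta}$ with $0\le\theta\le\frac\varepsilon2\log^2a$. Therefore

$$\left|\frac{EL(t/Z)}{w(t)}-\Phi(s)\right|\le\int(1+a^\beta)\bigl(1-e^{-\frac\varepsilon2\log^2a}\bigr)|\lambda|(da).$$

For small $\varepsilon$, the right side is less than half the minimum of $\Phi$ on $[0,\beta]$. ∎

Write $k(i)=k$ when $2^{k-1}\le i<2^k$.

**Lemma 3.** *Given numbers $\theta_k>0$ and random variables $Z_k\ge1$, put $\eta_i=\theta_{k(i)}$. There is a deterministic sequence $\{h_i\}$, with $h_i/\eta_i$ a quantile of $Z_{k(i)}$, such that, uniformly in $r\ge0$,*

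$$\#\{i\le n:h_i>r\}=\sum_{i\le n}P(\eta_iZ_{k(i)}>r)+O(\log^2(n+1)).$$

*Consequently, uniformly in $y$,*

$$K_n(y)=\sum_{i\le n}EK\bigl(y/(\eta_iZ_{k(i)})\bigr)+O(\log^2(n+1)),$$

*and likewise for $K_n^*$.*

*Proof.* Let $u_1,u_2,\ldots\in(0,1)$ be the van der Corput sequence. The number of $i\le n$ with $u_i$ in an interval $I\subset(0,1)$ is $n|I|+O(\log(n+1))$, uniformly in $I$ [9, Chapter 2]. Let $h_i/\eta_i$ be the $u_i$-quantile of $Z_{k(i)}$. Each of the $k(n)$ dyadic blocks of indices contributes an error $O(\log(n+1))$ to the count. The second assertion follows from (6). ∎

The remaining lemmas give obstructions to consistency.

**Lemma 4.** *Let $Y$ be independent of $X$ and equal to $0$ or $2$ with probability $1/2$. If $\hat m_n(x)\to1$ in probability, then $K_n*\mu(x)$ tends to $+\infty$ or to $-\infty$.*

Put $\omega_n(\varepsilon)=\sup_{\|y\|\ge\varepsilon}|K_n(y)|$, and note that $\omega_n(\varepsilon)\le C_\varepsilon S_n$. Call a sign $\sigma=\pm1$ *attainable* if there is $c>0$ such that, for every $\varepsilon>0$, some probability measure $\rho$ with finite support in $B(0,\varepsilon)$ satisfies

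$$\rho\{z:\ \sigma K_n*\rho(z)>\omega_n(\varepsilon)/\varepsilon\ \text{ for some }n>1/\varepsilon\}\ge c.\tag9$$

If $K(0)>0$ and $S_n=o(n)$, the unit mass at zero shows that $+1$ is attainable.

**Lemma 5.** *If both signs are attainable, there is a compactly supported $\mu$ such that, with $Y$ as in Lemma 4, $\hat m_n(x)$ fails to converge in probability to $m(x)$ at almost every $(\mu)$ point $x$.*

**Lemma 6.** *Suppose that (1) holds for all bounded $Y$. Then $K(0)\ne0$ and $S_n\to\infty$. Moreover, there are an infinite set $\mathcal N$ of integers and a multiple $\kappa$ of $\int K$ such that, for every continuous $g$ with compact support,*

$$K_n*g/S_n\to\kappa g\quad\text{locally uniformly, as }n\to\infty\text{ in }\mathcal N.\tag{10}$$

*We have $\kappa\ne0$ if (1) holds in full, and also if $\{h_n\}$ is bounded and $\int K\ne0$.*

## 3. Weak Consistency

**Theorem 1.** *The following are equivalent:*

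(a) *some sequence $\{h_n\}$ has property (1);*

(b) *some sequence tending to zero is universal;*

(c) *the kernel satisfies (4).*

*If $\int K\ne0$, they are also equivalent to:*

(d) *for some bounded sequence, (1) holds for all bounded $Y$.*

*Under (4) there is $q>0$ such that, for every $0<\gamma<1/d$, a universal sequence can be found with $cn^{-\gamma}\le h_n\le Cn^{-\gamma}\log^q(n+1)$.*

*Proof of Theorem 1.* Clearly (b) implies (a) and (d).

Assume (4), with $K(0)>0$. Choose $\beta\in(d,b]$ so that $\Phi>0$ on $[0,\beta]$, take $Z$ and $H$ from Lemma 2, and fix $q>1/(\beta-d)$. Apply Lemma 3 with

$$Z_k=\min(Z,k^q),\qquad\theta_k\to0,\qquad\theta_k\ge c2^{-\gamma k}.\tag{11}$$

We show that every such sequence is universal. The choice $\theta_k=2^{-\gamma k}$ then gives (b) and the last assertion.

Since $H(t/a)\le(1+a^\beta)H(t)$,

$$EK^*(y/Z_k)\le\int P(Z>\|y\|/a)\,|\lambda|(da)\le CH(\|y\|).$$

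This gives the bound required in Lemma 1(a). The effect of the truncation is

$$|EL(t/Z)-EL(t/Z_k)|\le\int P(Z>t/a)I_{\{t/a\ge k^q\}}|\lambda|(da)\le C\max(k^q,t)^{-\beta}.$$

Consequently,

$$\int EK\Bigl(\frac{x-y}{\theta_kZ_k}\Bigr)\mu(dy)\ge(c-CR_k(x))\int H\Bigl(\frac{\|x-y\|}{\theta_k}\Bigr)\mu(dy),$$

where

$$R_k(x)=\frac1{\mu(B(x,\theta_k))}\int\max\bigl(k^q,\|x-y\|/\theta_k\bigr)^{-\beta}\mu(dy).$$

Partition $R^d$ into congruent cubes of diameter $\theta_k/2$. The integral of $1/\mu(B(x,\theta_k))$ with respect to $\mu$ over any one cube is at most 1. Summing over the cubes for fixed $y$, we get $\int R_k\,d\mu\le Ck^{-q(\beta-d)}$. This is summable in $k$, so $R_k\to0$ a.e. $(\mu)$. Together with Lemma 3 and (7), this proves (8), and Lemma 1(a) applies.

Now assume (a), or assume (d) and $\int K\ne0$. By Lemma 6, $\Phi(0)\ne0$, $\Phi(d)\ne0$, and (10) holds with $\kappa\ne0$. We may take $\kappa>0$. Suppose that $\Phi(s)=0$ for some $0<s<d$. We show that both signs are attainable, which contradicts Lemma 5.

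Let $V,V'$ be independent and uniform on $B(0,1)$. The density $\varphi$ of $V-V'$ is even, continuous and compactly supported, with $\varphi(0)>0$. Put

$$e(t)=EK(t(V-V')),\qquad e_n(t)=\sum_{i\le n}e(t/h_i)=EK_n(t(V-V')).$$

By (10), for each $t>0$,

$$e_n(t)/S_n\to\kappa\varphi(0)t^{-d}\qquad\text{along }\mathcal N.\tag{12}$$

Moreover, $|e(t)|\le C\min(1,t^{-d})$ and

$$\int_0^\infty e(t)t^{s-1}dt=s^{-1}\Phi(s)\,E\|V-V'\|^{-s}=0.$$

Hence $\int_0^\varepsilon e(t/h)t^{s-1}dt=-\int_\varepsilon^\infty e(t/h)t^{s-1}dt$. Bounding the left side when $h\ge1$ and the right side when $h<1$, we obtain

$$\Bigl|\int_0^\varepsilon e_n(t)t^{s-1}dt\Bigr|\le C_\varepsilon S_n.\tag{13}$$

Fix $\varepsilon,A>0$ and a sign $\sigma$. We claim that for arbitrarily large $n$ there is $t<\varepsilon$ with $\sigma e_n(t)>AS_n$. For $\sigma=+1$ this follows from (12). If it failed for $\sigma=-1$, then (12), (13) and Fatou's lemma would give $\int_0^\varepsilon t^{s-d-1}dt<\infty$, which is false.

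For such $n$ and $t$, consider the energy

$$\mathcal E(\rho)=\sigma\iint K_n(y-z)\rho(dy)\rho(dz).$$

The empirical measure of $N$ independent copies of $tV$ has expected energy $\sigma[(1-1/N)e_n(t)+K_n(0)/N]$. Thus some finite subset of $B(0,\varepsilon)$ carries a probability measure of energy greater than $AS_n$. Let $\rho$ maximize $\mathcal E$ among probability measures on that subset. Since $K_n$ is even, the first-order condition at the maximum says, as for an equilibrium measure in potential theory, that $\sigma K_n*\rho$ is constant on the support of $\rho$. The constant equals $\mathcal E(\rho)>AS_n$. Taking $A$ large, we get (9) with $c=1$. ∎

## 4. Strong Consistency

With a little more than a first moment, zeros of $\Phi$ can be cancelled by large bandwidths.

**Theorem 2.** *Some sequence $\{h_n\}$ has property (2) if and only if $K(0)\ne0$.*

Theorems 1 and 2 give the following.

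**Corollary.** *Let $K(0)\ne0$ and $\int K\ne0$, and suppose that (4) fails. Then sequences with property (2) exist, but each of them is unbounded and none has property (1).*

*Proof of Theorem 2.* If $K(0)=0$ and $X$ is constant, the estimate vanishes at the only point of the support. So the condition is necessary.

Let $K(0)>0$. The function $\Phi$ is analytic on $(0,b)$ and continuous and positive at 0. It therefore has finitely many zeros in $(0,d]$, counted with multiplicity. Let $s_0$ be one of them, and let $P(Z'>t)=\min(1,t^{-s_0})$. Then

$$L_1(t):=EL(t/Z')=\int\min(1,(a/t)^{s_0})\lambda(da)=\int_t^\infty l(u)\,du,$$

where, because $\Phi(s_0)=0$,

$$l(u)=s_0u^{-s_0-1}\int_{a<u}a^{s_0}\lambda(da)=-s_0u^{-s_0-1}\int_{a\ge u}a^{s_0}\lambda(da).$$

Use the first expression for $0\le s<s_0$ and the second for $s_0<s\le b$. In both cases Fubini's theorem gives $\int u^s|l(u)|du<\infty$ and

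$$\int_0^\infty u^sl(u)\,du=\frac{s_0}{s_0-s}\,\Phi(s).$$

Thus $L_1$ satisfies our standing assumptions, $L_1(0)=L(0)$, and its transform has one zero fewer in $(0,d]$.

Repeat this until no zero is left, and apply Lemma 2 to the resulting profile. Let $Z$ be the product of independent copies of the random variables used in these steps. Then

$$cH(t)\le EL(t/Z)\le CH(t),\qquad H(t)=\min(1,t^{-\beta}),$$

for some $\beta>d$. Lemma 3 with $Z_k=Z$ and $\theta_k=1/k$ gives a sequence for which

$$cH_n-C\log^2(n+1)\le K_n\le CH_n+C\log^2(n+1).$$

By (7), Lemma 1(b) applies. ∎

## 5. Monotone Bandwidths

Put $G_s(t)=\int_0^tL(u)u^{s-1}du$. Condition (5) says that $G_d>0$ on $(0,\infty]$.

**Theorem 3.** *Let $K(0)>0$.*

(a) *If $d<s\le b$ and $G_s>0$ on $(0,\infty]$, then $h_n=n^{-1/s}$ is universal.*

(b) *If $s>0$ and $G_s(t)<0$ for some finite $t$, then for every non-increasing sequence with $\sum h_n^s=\infty$, (1) fails for some distribution with bounded $Y$. If $s=d$, this is so for every non-increasing sequence.*

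(c) *A universal non-increasing sequence with $\sum h_n^s=\infty$ for some $s>d$ exists if and only if (5) holds.*

*Proof of Theorem 3.* (a) Take $\eta_n=h_n$ and let $H$ be the indicator of $[0,1)$. Then $H_n(y)=\min(n,\|y\|^{-s})+O(1)$. By (6),

$$K_n(y)=\Psi_s(\|y\|/h_n)\min(n,\|y\|^{-s})+O(1),$$

where

$$\Psi_s(t)=\frac{\int\min(t,a)^s\lambda(da)}{\min(t,1)^s}=\frac{sG_s(t)}{\min(t,1)^s}.$$

By dominated convergence, $\Psi_s(t)$ extends continuously to $(s,t)\in[d,b]\times[0,\infty]$, with $\Psi_s(0)=K(0)$. Under our assumption $\Psi_s$ is thus bounded below by a positive constant, and (8) holds. The same calculation with $|\lambda|$ gives $K_n^*\le CH_n+C$. Lemma 1(a) applies.

(b) Suppose that (1) holds for bounded $Y$. If $h_n$ had a limit $h>0$, then $K_n*g/S_n$ would converge to a non-zero multiple of $K(\cdot/h)*g$, contrary to (10). So $h_n\to0$, $S_n=o(n)$, and $+1$ is attainable. Lemma 6 also gives $\sum h_n^d=\infty$, so the second assertion of (b) follows from the first.

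Choose $\xi>0$ so small that $\tilde G(t)=\int_0^t(L(u)+\xi)u^{s-1}du$ is negative at some $t_1$. Let $t_0>0$ minimize $\tilde G$ on $[0,t_1]$, and put

$$F(r)=\sum_{i:\,h_i>r}\bigl(L(t_0r/h_i)+\xi\bigr).$$

Then

$$\int_{r_0}^\infty F(r)r^{s-1}dr=\sum_{i:\,h_i>r_0}(h_i/t_0)^s\bigl[\tilde G(t_0)-\tilde G(t_0r_0/h_i)\bigr].$$

Every bracket is non-positive and tends to $\tilde G(t_0)<0$ as $r_0\to0$. Since $\sum h_i^s=\infty$, the integral tends to $-\infty$. Therefore $F(r)<0$ for arbitrarily small $r$.

For such $r$, put $n=\#\{i:h_i>r\}$ and take $z$ with $\|z\|=t_0r$. By monotonicity of the sequence, $K_n(z)<-\xi n$. Let $\rho$ have mass $w$ at $z$ and $1-w$ at zero, where $w>0$ is fixed and $wK(0)-(1-w)\xi\le-\xi/2$. Then $K_n*\rho(z)\le-\xi n/2$. Since $n\to\infty$ as $r\to0$ and $\omega_n(\varepsilon)=o(n)$, the sign $-1$ is attainable. This contradicts Lemma 5.

(c) Under (5), $\Psi_d>0$ on $[0,\infty]$. By continuity the same is true of $\Psi_s$ for $s$ slightly above $d$, and (a) applies. Conversely, (b) gives $G_s\ge0$, and $G_s>0$ near zero. Integration by parts yields

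$$G_d(t)=t^{d-s}G_s(t)+(s-d)\int_0^tG_s(u)u^{d-s-1}du.$$

The last integral is positive and non-decreasing in $t$, so (5) holds. ∎

**Example 1.** Let $d=1$, and let $L(t)=(1-t^2)_+(3-7t^2)$ be the usual fourth-order kernel. Then

$$\Phi(s)=\frac{8(3-s)}{(s+2)(s+4)},$$

and $L$ changes sign once. So $h_n=n^{-\gamma}$ is universal for $1/3<\gamma<1$, and is not for $0<\gamma<1/3$. In particular, the rate-optimal choice $n^{-1/9}$ is inconsistent for some $\mu$.

**Example 2.** Let $d=1$ and $L(t)=A(1-t)_+-12(1-t/2)_++4(1-t/4)_+$. Then

$$\Phi(s)=\frac{(2^{s+1}-3)^2+A-9}{s+1},\qquad G_1(2)=\frac A2-6.$$

For $A=10$ a universal sequence tending to zero exists, but no non-increasing one does. For $A=9$ we have $K(0)=\int K=1$ and $\Phi(\log_2(3/2))=0$, so the Corollary applies.

## 6. Rate of Convergence

In this section $K$ has compact support and even order $p\ge4$, which means that

$$\Phi(d+2)=\Phi(d+4)=\dots=\Phi(d+p-2)=0\ne\Phi(d+p).$$

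We also assume that $\Phi>0$ on $[0,d+2)$. This is automatic if $K(0)>0$ and $L$ has only $p/2-1$ sign changes. Indeed, by Laguerre's rule of signs [12, Part V], $\Phi$ has no more positive zeros than $L$ has sign changes.

Suppose that $h_n\to0$ and $\sum h_n^d=\infty$. Suppose also that, near $x$, the design density is positive, the density and $m$ are $p$ times continuously differentiable, and the conditional variance is bounded. The standard Taylor expansion then gives $\hat m_n(x)-m(x)=O_P(r_n)$, where

$$r_n=\Bigl(\sum_{i\le n}h_i^d\Bigr)^{-1/2}+\frac{\sum_{i\le n}h_i^{d+p}}{\sum_{i\le n}h_i^d}.$$

This order is attained at $x=0$ when $X$ is uniform on a large ball about zero and $Y$ is the $p$th power of its first coordinate plus independent noise. The choice $h_n=n^{-1/(2p+d)}$ gives $r_n$ of order $n^{-p/(2p+d)}$. Put

$$\alpha^*=\frac{d(p-2)}{2(2p+d)}.$$

**Theorem 4.** *Let $K$ satisfy the assumptions of this section. If $\alpha>\alpha^*$, there is a universal sequence tending to zero for which*

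$$r_n=O\bigl(n^{-p/(2p+d)}\log^\alpha n\bigr).\tag{14}$$

*If $\alpha<\alpha^*$, then for every sequence satisfying (14), (1) fails for some distribution with bounded $Y$.*

For the kernel of Example 1 the critical rate is $n^{-4/9}(\log n)^{1/9}$. The case $\alpha=\alpha^*$ is not decided here.

*Proof of Theorem 4.* Let $\alpha>\alpha^*$. Use the universal sequence (11) with $d<\beta<d+2$, $q>1/(\beta-d)$ and

$$\theta_k=2^{-k/(2p+d)}k^{-2\alpha/d}.$$

We have $EZ_k^{d+p}\le Ck^\nu$, where $\nu=q(d+p-\beta)$. Integrating the count in Lemma 3 with respect to $r^{d+p}$ over the bounded range of the variables $\theta_kZ_k$, we get

$$\sum_{i\le n}h_i^{d+p}\le Cn\eta_n^{d+p}\log^\nu n.$$

Also $\sum_{i\le n}h_i^d\ge n\eta_n^d$. Thus (14) holds if $\nu\le\alpha(2p+d)/d$. This can be arranged, since $\nu\to(p-2)/2$ as $\beta\to d+2$ and $q\to1/2$.

Now suppose that (14) holds with $\alpha<\alpha^*$. We may assume $\alpha>0$. By Hölder's inequality, $n^{-1}\sum_{i\le n}h_i^d\le r_n^{d/p}\to0$, so $+1$ is attainable. By Lemma 5, it remains to show that $-1$ is attainable.

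*Step 1: negative mass.* For large $n$, put

$$\ell=\log n,\qquad\vartheta=\alpha/\alpha^*<1,\qquad\Gamma=\ell^{\vartheta(p-2)/2},\qquad\zeta=n^{-1/(2p+d)}\ell^{-2\alpha/d},$$

and let

$$J(y)=\zeta^dK_n(\zeta y)\Big/\sum_{i\le n}h_i^d.$$

By (14), $n\zeta^d\le C\sum_{i\le n} h_i^d$ and $\sum_{i\le n} h_i^{d+p}\le C\Gamma\zeta^p\sum_{i\le n} h_i^d$. Hence

$$|J|\le C,\quad\int|J|\le C,\quad\int\|y\|^p|J(y)|dy\le C\Gamma,\quad|J(y)|\le C\Gamma\|y\|^{-d-p}.\tag{15}$$

Also $\int J=\int K>0$ and $\int\|y\|^2J(y)dy=0$. The positive part $J^+$ is bounded and has integral at least $\int K$, so

$$\int\|y\|^2J^-(y)dy=\int\|y\|^2J^+(y)dy\ge c.$$

By Hölder's inequality and (15), $c\le(\int J^-)^{1-2/p}(C\Gamma)^{2/p}$. That is,

$$\int J^-\ge c\,\ell^{-\vartheta}.\tag{16}$$

*Step 2: one configuration.* For $0<u\le1$, the oscillation of $K(\zeta\,\cdot/h)$ on $B(y,u)$ has integral over $y$ at most

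$$\int\operatorname{vol}\{y:\ |\,\|y\|-ah/\zeta\,|\le u\}\,|\lambda|(da)\le Cu\bigl(1+(h/\zeta)^d\bigr).$$

Summing over the bandwidths, we see that the corresponding integral for $J$ is at most $Cu$.

On the lattice $\Lambda=\ell^{-1}\mathbb Z^d$, put $\tilde J(z)=\sup_{\|u\|\le1/\ell}J(z+u)$. Regarded as a step function on the lattice cubes, $\tilde J$ is within $C/\ell$ of $J$ in $L_1$. By (15), the integral of $|J|$ outside $B(0,\ell/2)$ is $O(1/\ell)$. With (16) this gives

$$\ell^{-d}\sum_{z\in\Lambda}|\tilde J(z)|\le C,\qquad\ell^{-d}\sum_{z\in\Lambda\cap B(0,\ell)}\tilde J^-(z)\ge c\,\ell^{-\vartheta}.$$

Terms with $\tilde J^-(z)\le\ell^{-d-1}$ contribute $O(1/\ell)$ to the second expression. The other values lie in $O(\log\ell)$ dyadic ranges. So there are $w\ge\ell^{-d-1}$ and $F\subset\Lambda\cap B(0,\ell)$ with $\tilde J\le-w$ on $F$ and

$$c\,\ell^{-\vartheta}/\log\ell\le w\ell^{-d}|F|\le C.$$

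Let $\rho^{(n)}$ put mass $c_1w\ell^{-d}$ at each point of $F$ and the remaining mass at zero. If $c_1$ is a small enough constant, the remaining mass is at least $1/2$, and

$$J*\rho^{(n)}(z+u)\le-w/2+Cc_1w\le-w/4\qquad(z\in F,\ \|u\|\le1/\ell).\tag{17}$$

For large $n$ we also have $\rho^{(n)}(F)\ge1/\ell$.

*Step 3: superposition.* Take $n_j=(j!)^T$, where $T$ is an integer to be chosen, and attach the index $j$ to the above objects at $n=n_j$. Then $\sum1/\ell_j=\infty$, and $\ell_j\le j^2$ for large $j$. There is $M>0$, independent of $T$, such that for large $j$ both $w_j$ and all atoms of $\rho^{(n_j)}$ are at least $j^{-M}$, and $|J_j(y)|\le j^M\|y\|^{-1}$ for $\|y\|\ge1$.

Choose $T$ so that $\tau=T/(4p+2d)\ge3M+6$. Since $j!/l!\ge j^{(j-l)/2}$,

$$\zeta_j\le j^{-\tau j},\qquad\zeta_j/\zeta_l\le j^{-\tau(j-l)}\quad(l<j).$$

Let $j_0$ be large, and choose $j_1$ with $\sum_{j=j_0}^{j_1}1/\ell_j\ge1$. Let $\rho$ be the law of $V=\sum_{j=j_0}^{j_1}\zeta_jV_j$, where the $V_j$ are independent with laws $\rho^{(n_j)}$. With probability at least $1-e^{-1}$, some $V_j$ lies in $F_j$.

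Fix a possible value $z=\sum\zeta_iz_i$ with $z_j\in F_j$. Put $P_j=P(V_i=z_i\text{ for all }i<j)$, so that $P_j\ge j^{-Mj}$. For every $l\ge j_0$,

$$\sum_{i>l}\zeta_i\|z_i-V_i\|\le\zeta_l\sum_{i>l}2i^{2-\tau(i-l)}\le\frac{\zeta_l}{2\ell_l}.$$

By (17), the event that $V_i=z_i$ for all $i<j$ contributes at most $-P_jj^{-M}/4$ to $EJ_j((z-V)/\zeta_j)$.

The event that the first disagreement occurs at $l<j$ has probability at most $P_jj^{M(j-l)}$. On it, $\|z-V\|\ge\zeta_l/(2\ell_l)$, and hence

$$|J_j((z-V)/\zeta_j)|\le j^{M+3-\tau(j-l)}.$$

These events together contribute at most $2P_jj^{2M+3-\tau}\le P_jj^{-M}/8$. Therefore

$$EJ_j((z-V)/\zeta_j)\le-j^{-M(j+1)}/8.$$

On the other hand, given $\varepsilon>0$, we have $\sup_{\|y\|\ge\varepsilon}|J_j(y/\zeta_j)|\le j^{M-\tau j}/\varepsilon$ for large $j$. The function $K_{n_j}$ is a positive multiple of $J_j(\cdot/\zeta_j)$. So, for $j_0$ large enough, $\rho$ is supported in $B(0,\varepsilon)$ and satisfies (9) with $\sigma=-1$ and $c=1-e^{-1}$. ∎

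## Appendix

We write $W_i=K((x-X_i)/h_i)$.

*Proof of Lemma 1.* Lemma 1 of [6] states that, for non-negative non-increasing $H$ with $0<H(0+)<\infty$ and $t^dH(t)\to0$ as $t\to\infty$, and for $g\in L_1(\mu)$,

$$\lim_{h\to0}\frac{\int g(y)H(\|x-y\|/h)\mu(dy)}{\int H(\|x-y\|/h)\mu(dy)}=g(x)\qquad\text{a.e. }(\mu).$$

Since $U_n\to\infty$, it follows that $H_n*(g\mu)(x)/U_n\to g(x)$ a.e. Apply this to $g=|m-r|$ for all rational $r$. With (7), we obtain in both cases of the lemma

$$\Bigl|\sum_{i\le n}E(Y_i-m(x))W_i\Bigr|\le\int|K_n(x-y)|\,|m(y)-m(x)|\,\mu(dy)=o(U_n).$$

In view of (8), it suffices to prove that

$$U_n^{-1}\sum_{i\le n}(Y_iW_i-EY_iW_i)\to0\tag{18}$$

in the appropriate mode. The denominator is covered by the case $Y=1$.

In case (a), for integrable $g\ge0$,

$$\limsup_nU_n^{-1}\sum_{i\le n}Eg(X_i)|W_i|\le Cg(x)\qquad\text{a.e. }(\mu).\tag{19}$$

For bounded $Y$, the sum in (18) therefore has variance $O(U_n)$. Bernstein's inequality gives deviation probabilities at most $2e^{-cU_n}$, which are summable by (7). This proves (3).

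For integrable $Y$, truncate at an integer $N$. The bounded part has just been treated. By (19), the upper limit of the $L_1$ norm of the other part of (18) is at most $CE\{|Y|I_{\{|Y|>N\}}|X=x\}$. This tends to zero as $N\to\infty$, which proves (1).

For (2), we may take $\delta\le1$. Put $a_i=E|Y_iW_i|^{1+\delta}$. By the strong law for independent summands [10, p. 253], (18) holds almost surely if $\sum a_i/U_i^{1+\delta}<\infty$. In case (a), (19) gives $a_1+\dots+a_n=O(U_n)$, and the series converges by the Abel–Dini theorem. In case (b) it converges because the $a_i$ are bounded and $U_i\ge c(x)\,i/\log^d(i+1)$. ∎

*Proof of Lemma 4.* Put $v_n=\sum_{i\le n}EW_i^2$. If all $v_n$ vanish, the estimate is zero. Otherwise $v_n\ge c$ for large $n$. The sum $N_n=\sum_{i\le n}(Y_i-1)W_i$ then satisfies $EN_n^2=v_n$ and $EN_n^4\le Cv_n^2$. By the Paley–Zygmund inequality, $P(N_n^2>v_n/2)\ge c$.

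If $K_n*\mu(x)$ is bounded along a subsequence, then $E(\sum_{i\le n}W_i)^2\le Cv_n$ along it. The error $\hat m_n(x)-1$ equals $N_n/\sum_{i\le n} W_i$, or $-1$ if the denominator vanishes. By Chebyshev's inequality it does not tend to zero in probability. Thus $|K_n*\mu(x)|\to\infty$. The increments of $K_n*\mu(x)$ are bounded, so its sign is eventually constant. ∎

*Remark.* The same argument applies to the non-recursive estimate with deterministic $h_n\to0$. Let $K$ have compact support, with $L(0)>0>L(t_0)$. Choose $w\in(0,1)$ with $wL(0)+(1-w)L(t_0)=0$, and a unit vector $u$. Put $X=\sum_j\chi_jt_0h_{n_j}u$, where the $\chi_j$ are independent Bernoulli($w$) digits. If $n_j$ grows fast enough, then at each support point $x$ whose $j$th digit is 1,

$$|n_jEK((x-X)/h_{n_j})|\le1,\qquad n_jEK^2((x-X)/h_{n_j})\ge1.$$

So that estimate is inconsistent a.e. $(\mu)$ for the response of Lemma 4.

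*Proof of Lemma 5.* We choose $\varepsilon_j$ inductively, with $\varepsilon_{j+1}\le\varepsilon_j/2$. Each time we take $\rho_j$ satisfying (9) for $\varepsilon_j$ and $\sigma_j=(-1)^j$. Let $F_j$ be the finite set of atoms of $\rho_j$ counted in (9), and let $n_j(z)$ be an index that works for $z\in F_j$.

We impose two more conditions on $\varepsilon_{j+1}$. First, it is smaller than the mass of every atom of $\rho_1*\dots*\rho_j$, and than one fifth of the distance between any two atoms. Second,

$$\sigma_jK_n*\rho_j(z+u)>\omega_n(\varepsilon_j)/\varepsilon_j\qquad(z\in F_j,\ n=n_j(z),\ \|u\|\le4\varepsilon_{j+1}).$$

This is possible because $K$ is continuous.

Let $\mu$ be the law of $X=\sum V_j$, where the $V_j$ are independent with laws $\rho_j$. Consider a possible value $x=\sum z_i$ with $z_j\in F_j$, and put $n=n_j(z_j)$. The event $\sum_{i<j}V_i=\sum_{i<j}z_i$ has probability at least $\varepsilon_j$. Conditionally on it, $\sigma_jK_n(x-X)$ has mean greater than $\omega_n(\varepsilon_j)/\varepsilon_j$. Off this event, $\|x-X\|\ge5\varepsilon_j-4\varepsilon_j=\varepsilon_j$, so $|K_n(x-X)|\le\omega_n(\varepsilon_j)$. Hence $\sigma_jK_n*\mu(x)>0$.

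By the second Borel–Cantelli lemma, almost surely $V_j\in F_j$ for infinitely many even and infinitely many odd $j$. Thus $K_n*\mu(x)$ changes sign infinitely often a.e. $(\mu)$, and Lemma 4 completes the proof. ∎

*Proof of Lemma 6.* A constant $X$ shows that $K(0)\ne0$. If $\mu$ has a bounded density, then

$$\sum_{i\le n}\bigl(E|W_i|+EW_i^2\bigr)\le CS_n.\tag{20}$$

So $S_n\to\infty$ by Lemma 4.

Let $\pi_n$ be the probability measure that assigns mass $\min(h_i,1)^d/S_n$ to $h_i$, for each $i\le n$. Choose $\mathcal N$ along which $\pi_n$ converges weakly to some $\pi$ on $[0,\infty]$. For continuous $g$ with compact support, the function

$$(x,h)\mapsto\min(h,1)^{-d}\int K(y/h)g(x-y)\,dy$$

extends continuously to $R^d\times[0,\infty]$. Hence $K_n*g/S_n\to\kappa g+Q*g$ locally uniformly along $\mathcal N$, where

$$\kappa=\pi(\{0\})\int K,\qquad Q(y)=\int_{(0,\infty]}\min(h,1)^{-d}K(y/h)\,\pi(dh).$$

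The function $Q$ is locally integrable. We show that it vanishes almost everywhere.

Let $g\ge0$ have support not containing zero. Choose a continuous $f\ge0$ with $f(0)>0$ and with compact support disjoint from that of $g$. Let $X$ have density proportional to $f+g$, and let $Y=1+I_{\{g(X)>0\}}$. By (20), the denominator of the estimate is $O_P(S_n)$. Consistency at a point with $f(x)>0$ therefore forces

$$\sum_{i\le n}I_{\{g(X_i)>0\}}W_i=o_P(S_n).$$

This sum has variance $O(S_n)$, so $K_n*g(x)=o(S_n)$. Thus $Q*g=0$ a.e. on $\{f>0\}$, and by continuity $Q*g(0)=0$. As $g$ is arbitrary, $Q=0$ a.e. This proves (10).

If $\{h_n\}$ is bounded, then $Q$ is integrable and

$$0=\int Q=\int K\cdot\int_{(0,\infty)}\max(h,1)^d\,\pi(dh).$$

When $\int K\ne0$, it follows that $\pi(\{0\})=1$ and $\kappa\ne0$.

Finally, suppose that $\kappa=0$. We show that (1) fails. Let $X$ have a continuous, compactly supported density bounded away from zero on $B(0,2)$. By (10) and (20), we can choose $n_j\in\mathcal N$ with $S_{n_1}\ge2$, $S_{n_{j+1}}>2S_{n_j}$ and

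$$E\Bigl(\sum_{i\le n_j}W_i\Bigr)^2\le16^{-j}S_{n_j}^2\qquad\text{for all }x\in B(0,1).\tag{21}$$

Let $Y=1+\xi$, where $\xi$ is symmetric and independent of $X$. Let $|\xi|=2^{-j}S_{n_j}$ with probability $1/S_{n_j}$ for each $j\ge1$, and $\xi=0$ otherwise. Then $E|\xi|=1$.

For $x\in B(0,1)$ we have $P(|W_i|\ge|K(0)|/2)\ge c\min(h_i,1)^d$. So, with probability at least $1-e^{-c}$,

$$\max_{i\le n_j}|\xi_iW_i|\ge2^{-j-1}|K(0)|S_{n_j}.$$

By Lévy's inequality for symmetric summands, $|\sum_{i\le n_j}\xi_iW_i|$ reaches the same level with probability at least $(1-e^{-c})/2$. By (21), the denominator of the estimate is at most $2^{-j}S_{n_j}$ in absolute value with probability tending to one. The estimate is therefore inconsistent at every $x\in B(0,1)$. ∎
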